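\documentclass[11pt, fleqn]{article}

\title{On Clustering with Discounts at the Hardness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\est}{\mathsf{EST}}
\newcommand{\kmd}{{\small$k$\textsc{MedDis}}}
\newcommand{\unikmd}{{\small\textsc{Uni-}$k$\textsc{MedDis}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
In $k$-median with discounts, each client pays the amount by which its connection distance exceeds its own discount. A bi-criteria $(\alpha,\beta)$-approximation may multiply the discounts by $\alpha$ and must then pay at most $\beta$ times the optimum. It is NP-hard to achieve $\alpha<3$ or $\beta<1+2/e$, and the best known guarantees range from $(6.851,5.479)$ to $(7.173,5.281)$ [Deng, 2021]. We give randomized polynomial-time algorithms with guarantees $(5,1+2/e+\epsilon)$ and $(3,2+\epsilon)$, each of which matches one of the two lower bounds. For uniform discounts we obtain $(3,1+2/e+\epsilon)$, which matches both. The algorithms open at most $k$ facilities.
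\end{abstract}

\section{Introduction}

An instance of $k$-median with discounts (\kmd) consists of clients $\calC$, facilities $\calF$, a metric $c$ on $\calC\cup\calF$, an integer $k\geq1$, and a discount $r_j\geq0$ for every client $j$. Write $c_{jS}=\min_{i\in S}c_{ij}$ and $z^+=\max\{z,0\}$. The task is to minimize $\sum_{j}(c_{jS}-r_j)^+$ over sets $S$ of at most $k$ facilities, and $\opt$ denotes the minimum. The case of equal discounts is called \unikmd.

A \emph{bi-criteria $(\alpha,\beta)$-approximation} returns a set $S$ of at most $k$ facilities with $\sum_j(c_{jS}-\alpha r_j)^+\leq\beta\cdot\opt$. Zero discounts give $k$-median, and instances with $\opt=0$ capture $k$-supplier. Hence $\alpha<3$ and $\beta<1+2/e$ are each NP-hard to achieve, already for \unikmd{} \cite{deng,hs,jms}. Guha and Munagala~\cite{gm} obtain the guarantee $(9,6)$ for \unikmd, and Ganesh \textit{et al.}~\cite{gmp} obtain it for \kmd. The work of Chakrabarty and Swamy~\cite{cs} yields $(5,5+\epsilon)$ for \unikmd. The best result we know of for \kmd{} is due to Deng~\cite{deng}, who achieves $\big(\frac{\tau(3\tau^2-1)}{\tau^2-1},\frac{3\tau^2-1}{(\tau+1)\ln\tau}\big)$ for every $\tau>1$. Minimizing either factor gives $(6.851,5.479)$ or $(7.173,5.281)$.

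\paragraph{Our contributions}
For every fixed $\epsilon>0$, we obtain the following guarantees in randomized polynomial time (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{llll}
\hline
Problem & Previous & This paper & Tight factor\\
\hline
\kmd & $(7.173,\,5.281)$ \cite{deng} & $(5,\,1+2/e+\epsilon)$ & $\beta$\\
\kmd & $(6.851,\,5.479)$ \cite{deng} & $(3,\,2+\epsilon)$ & $\alpha$\\
\unikmd & $(5,\,5+\epsilon)$ \cite{cs} & $(3,\,1+2/e+\epsilon)$ & both\\
\hline
\end{tabular}
\end{center}
We also obtain intermediate pairs for \kmd, such as $(11/3,1.77+\epsilon)$. We do not obtain $(3,1+2/e+\epsilon)$ for arbitrary discounts.

We start from the iterative randomized rounding of Byrka \textit{et al.}~\cite{bgh}, as refined for $k$-median in a preprint of OpenAI~\cite{oai}. Several ideas in our first phase come from~\cite{oai}: deletion weights that taper with distance, a potential that depends on time and surviving mass, the retention of cheap facilities after an opening, and a comparison inequality proved by transferring charge to cheap facilities. We prove a version of that inequality in full, and show that it accommodates a different discount at every client. Our control of the number of openings, by splitting large moves and biasing their rates, follows~\cite{bgh2}.

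The main difficulty is to open only $k$ facilities. The $k$-median algorithms just cited round the LP solution to a grid, open $k+O(1)$ facilities, and apply the reduction of Li and Svensson~\cite{ls}. The first and last of these steps charge their errors to undiscounted distances, which can be arbitrarily larger than $\opt$. We replace both. In place of the grid, we stop the rounding early and finish with a second process, in which the missing mass of a nearly full ball cannot keep growing in small steps. In place of the reduction, we prove a dichotomy. Either a large constant number of facilities can be saved at negligible cost, or the facilities form bundles that can be rounded independently.

\paragraph{Related work}
For $k$-median, Cohen-Addad \textit{et al.}~\cite{cglss} and Byrka \textit{et al.}~\cite{bgh} give $(2+\epsilon)$-approximations. Ratios below $2$ appear in~\cite{buhai,bgh2}, and~\cite{oai} reaches $1+2/e+\epsilon$. We claim no improvement when all discounts are zero. The problem with uniform discounts is also studied under the name hybrid $k$-clustering, with parameterized approximation schemes in Euclidean and other restricted metrics~\cite{fomin,gi}. Per-client coverage probabilities, as used in our second phase, are studied by Harris \textit{et al.}~\cite{harris}.

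\subsection{Organization}
Section~\ref{sec:round} rounds a fractional solution that leaves a constant part of the budget unused. Section~\ref{sec:exact} removes this assumption and proves the main theorem.

\section{Rounding with Spare Facilities}\label{sec:round}

\subsection{The Relaxation}

Let $n=|\calC|+|\calF|$ and fix a small $\epsilon>0$. Let $N=\lceil C_0\epsilon^{-1}\ln(1/\epsilon)\rceil$ for a large absolute constant $C_0$, and let $K=\lceil N^2\ln(1/\epsilon)\rceil$. The factors $\alpha\geq3$ and $\beta\in[1+2/e,2]$ are fixed in Section~\ref{sec:first}. Put
\[
f_{ij}=(c_{ij}-r_j)^+,\qquad g_j(S)=(c_{jS}-\alpha r_j)^+,\qquad g_j(q)=g_j(\{q\}).
\]
We call $\sum_jg_j(S)$ the \emph{cost} of $S$. Given a nonempty set $Q$ of facilities that are already open, consider
\begin{align*}
\min\quad&\sum_{j\in\calC}\Big(\beta\sum_{i}x_{ij}f_{ij}+\Big(1-\sum_ix_{ij}\Big)g_j(Q)\Big)\tag{$\mathrm{LP}\text{-}Q$}\label{lp:q}\\
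\text{s.t.}\quad&\sum_ix_{ij}\leq1\quad\forall j,\qquad 0\leq x_{ij}\leq y_i\leq1\quad\forall i,j,\qquad y(\calF)\leq k-K-|Q|.
\end{align*}
Fix an optimal solution, and let $\mathrm{LP}_j$ be the term of client $j$. By the usual splitting of facilities into co-located copies, assume $x_{ij}\in\{0,y_i\}$.

The rounding maintains $y$ and an open set $S$, initially $Q$. A \emph{move} opens at most one facility and decreases some coordinates of $y$. Let $M$ be $|Q|+y(\calF)$ plus the number of openings so far. Thus $|S|\leq M$ always, and $M\leq k-K$ initially.

At each step we specify a family of moves with nonnegative \emph{rates}. Let $\mu$ be the change of $M$ under a move. The family is \emph{balanced} if all $\mu$ lie in $[-3N,1]$ and the moves can be given nominal changes $\hat\mu$ such that
\begin{itemize}
\item the rate-weighted sum of the $\hat\mu$ is zero, and
\item each move has $\hat\mu=\mu$, or has $\mu\leq1-N$ and $|\hat\mu-\mu|\leq1$.
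\end{itemize}
The \emph{adjusted rate} of a move is its rate times $\hat\mu/\big(N^2(e^{\mu/N^2}-1)\big)$, where this factor is $1$ if $\mu=0$.

\begin{lemma}\label{lem:count}
In a balanced family, every adjusted rate is $1+O(1/N)$ times the rate. Suppose that every step draws moves from a balanced family with probabilities proportional to their adjusted rates, and does nothing with the remaining probability. Then $|S|\leq k$ at termination with probability at least $1-\epsilon$.
\end{lemma}
\begin{proof}
The first claim holds because $\hat\mu/\mu=1+O(1/N)$ and $|\mu|/N^2\leq3/N$. Under the adjusted rates, the values $e^{\mu/N^2}-1$ sum to zero. So $e^{M/N^2}$ is a nonnegative martingale, and by Markov's inequality $M$ ends above $k$ with probability at most $e^{-K/N^2}\leq\epsilon$.
\end{proof}

\subsection{Schedules and a Comparison Inequality}

The first phase is governed by two functions of time, $\gamma=\gamma(t)\in[0,1/2]$ and $a_0=a_0(t)\geq1$, with bounded first and second derivatives. For $s\in[0,1]$ put
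\[
\kappa=1-\gamma,\qquad \sigma=2\gamma s,\qquad a=a(t,s)=a_0+\sigma,\qquad A=a-1\geq\sigma.
\]
A dot denotes the derivative in $t$. If $\gamma=0$, let $\Lambda=0$. Otherwise, for $s>0$, let
\begin{gather*}
\ell=\frac{((\sqrt A-\sqrt\kappa)^+)^2}{\gamma},\qquad
\xi_0=\frac{(1-\sqrt\kappa)^2}{\gamma},\qquad
\xi=\max\{\xi_0,(1-s)\gamma\},\\
\delta=a\sigma+\xi-1,\qquad
\Lambda=2\ell+\frac{(\delta^+)^2}{4A\sigma}.
\end{gather*}

\begin{definition}
The schedule $(\gamma,a_0)$ is \emph{admissible} if for all $t\geq0$ and $s\in(0,1]$,
\begin{gather}
A\leq1,\qquad A-\gamma s\leq\kappa\max\{A,\kappa\},\label{eq:s1}\\
\dot a+1-a-\sigma+s(3-a)+s\Lambda\leq0.\label{eq:s2}
\end{gather}
\end{definition}

\begin{lemma}\label{lem:compare}
Assume \eqref{eq:s1}. Let $i$ and $q$ be independent samples from a distribution on a finite set, and let the numbers $u_i\geq0$ have mean $1$. Let $R_i\geq0$ and $w_i,z_{qi}\in[0,1]$ satisfy $R_i(\kappa+\gamma z_{qi})\leq u_i+u_q$ whenever $z_{qi}>0$. Define
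\begin{align*}
P_i={}&\E_q\Big[z_{qi}\big((1-\gamma w_i)R_i-Au_i-\sigma+\gamma sw_i(u_i+1)-(u_q-au_i)^+\big)\Big]\\
&+(1-s)\gamma w_i(u_i+1).
\end{align*}
Then $\E_i[P_i]\leq3-a-\sigma+\Lambda$.
\end{lemma}
\begin{proof}
Fix $i$ and write $u=u_i$, $v=u_q$, $R=R_i$ and $z=z_{qi}$. Let $L(u)=(1-A)u+1-\sigma$, whose mean is $3-a-\sigma$. If $\gamma=0$, then $P_i\leq\E_q[u+v-Au]=L(u)$ and we are done. Assume $\gamma>0$.

Let $\zeta=\zeta(z)=z/(\kappa+\gamma z)$. Then $zR\leq\zeta\cdot(u+v)$ and $\kappa\zeta\leq z\leq\zeta\leq1$. For $F,d\geq0$ define
\[
\Gamma(F,d)=\max_{z\in[0,1]}(\zeta F-zd),\qquad
\chi(F,d)=\Gamma(F,d)-F+d=\max_{z\in[0,1]}\big((1-z)d-(1-\zeta)F\big).
\]
Both functions are nonnegative, convex and positively homogeneous, hence subadditive. The function $\chi$ is non-increasing in $F$ and non-decreasing in $d$. With $\vartheta=\kappa+\gamma z$, the expression maximized in $\chi$ is $(1-\vartheta)(d-\kappa F/\vartheta)/\gamma$. The AM--GM inequality gives $\chi(F,d)\leq((\sqrt d-\sqrt{\kappa F})^+)^2/\gamma$. By \eqref{eq:s1}, $\sigma\leq A$ and $\kappa\geq1/2$,
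\begin{equation}\label{eq:chi}
\chi(1,\sigma)\leq\chi(1,A)\leq\ell,\quad
\chi(\kappa,\gamma s)\leq\chi(\kappa,A-\gamma s)\leq\ell,\quad
\chi(1,1)\leq\xi,\quad \chi(\kappa,\tfrac12)\leq\kappa\xi.
\end{equation}
As $P_i$ is affine in $w_i$, we may assume $w_i\in\{0,1\}$. Then $P_i=\E_q[z(mR-d-(v-au)^+)]+C$, where
\[
(m,d,C)=\begin{cases}(1,\ Au+\sigma,\ 0)&\text{if }w_i=0,\\
(\kappa,\ (A-\gamma s)u+\sigma/2,\ (1-s)\gamma(u+1))&\text{if }w_i=1.\end{cases}
\]
In both cases $m(u+1)-d+C=L(u)$.

\emph{Case 1: $u\geq\sigma$.} Let $F=m(u+v)$ and $R'=mR$. We claim that
\begin{equation}\label{eq:row}
\E_q[z(R'-d)]\leq\Gamma(m(u+1),d)+\E_q[(d-F)^+].
\end{equation}
This is trivial if $R'\leq d$. If $\kappa R'\geq d$, then every $z>0$ has $z(R'-d)\leq R'(\kappa+\gamma z)-d\leq F-d$. So $z(R'-d)\leq F-d+(d-F)^+$ always, and \eqref{eq:row} follows. If $\kappa R'<d<R'$, let $\eta=(R'-d)/(\gamma R')\in(0,1)$. Then
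\[
z(R'-d)\leq\eta(F-\kappa R')^+\leq\eta(F-\kappa R')+(d-F)^+.
\]
The number $z^*=\eta\kappa/(1-\gamma\eta)\in[0,1]$ has $\zeta(z^*)=\eta$ and $z^*d=\eta\kappa R'$, and \eqref{eq:row} follows again.

By \eqref{eq:s1}, the affine function $d-F$ is non-increasing in $u$ and in $v$. It is at most $A\sigma$ at $(u,v)=(\sigma,0)$ and at most $0$ at $(\sigma,\sigma)$. Hence $(d-F)^+\leq A(\sigma-v)^+$. With \eqref{eq:chi} and subadditivity, we get
\[
P_i\leq L(u)+(u+1)\ell+A\,\E_q[(\sigma-v)^+].
\]

Let $p=\Pr[u_i<\sigma]$. We transfer the last term to the indices with $u<\sigma$. For these, define
\[
X_i=P_i-L(u)-(u+1)\ell+(1-p)A(\sigma-u),\qquad Y=\delta-pA\sigma=\sigma+\xi-1+(1-p)A\sigma.
\]
It suffices to show $X_i\leq Y^+$. Indeed, then $\E_i[P_i]\leq3-a-\sigma+2\ell+pY^+$, and $pY^+\leq(\delta^+)^2/(4A\sigma)$.

\emph{Case 2: $u<\sigma$ and $w_i=0$.} The term inside $\E_q$ is at most $\zeta\cdot(u+v)+z(u-\sigma-v)\leq u+\xi v$. If $v<\sigma$, it is also at most $(\zeta-zA)u+(\zeta-z)v\leq(1-A+\ell)u+\xi v$. Thus $P_i\leq(1-pA+\ell)u+\xi$, which gives $X_i\leq Y$.

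\emph{Case 3: $u<\sigma$ and $w_i=1$.} Let $v'=au$ if $v\geq\sigma$, and $v'=\min\{au,\sigma\}$ otherwise. Since $\kappa\zeta\leq z$,
\[
P_i\leq\E_q[\Gamma(\kappa(u+v'),d)]+C.
\]
Let $X(u)$ be the resulting upper bound on $X_i$. For $u\in[\sigma/a,\sigma]$ we have $v'\geq\sigma$, so $\chi(\kappa(u+v'),d)\leq u\ell+\kappa\xi$ by \eqref{eq:chi}. Also $\E_q[v']=\sigma+(1-p)(au-\sigma)$. Therefore
\[
X(u)\leq\kappa(\sigma+\xi-1)+(1-p)\big[\kappa(au-\sigma)+A(\sigma-u)\big].
\]
The bracket is affine in $u$. It equals $\kappa A\sigma$ at $u=\sigma$, and $A^2\sigma/a\leq\kappa A\sigma$ at $u=\sigma/a$. Hence $X(u)\leq\kappa Y$ on $[\sigma/a,\sigma]$. On $[0,\sigma/a]$ we have $v'=au$, so $X$ is convex there, and $X(0)\leq Y$ because $(1-s)\gamma\leq\xi$. Thus $X(u)\leq Y^+$ throughout.
\end{proof}

\begin{lemma}\label{lem:schedules}
The following schedules are admissible.
\begin{enumerate}
\item[(i)] A constant $\gamma\in[0,1/5]$ and $a_0=2-3\gamma$. Here $a(0,1)=2-\gamma$.
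\item[(ii)] $\gamma=1/4$ and $a_0=1.27$. Here $a(0,1)=1.77$.
\item[(iii)] $\gamma=(1-(1+\tau)e^{-\tau})/\tau^2$ and $a_0=3-2e^{-\tau}-4\gamma\tau$, where $\tau=e^{-t}$. Here $a(0,1)=1+2/e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the left side of \eqref{eq:s2} as $G+s\Lambda$, where $G=\dot a+1-a_0+s(3-a_0-4\gamma)-2\gamma s^2$.

(i) We have $A\leq\kappa$ and $A-\gamma s\leq1-2\gamma\leq\kappa^2$. Also $\xi\leq\gamma$, so $\delta\leq0.72+0.2-1<0$. Thus $\Lambda=0$, and $G=-(1-s)(1-3\gamma-2\gamma s)\leq0$.

(ii) We have $A\leq0.77$, $A-\gamma s\leq0.52<\kappa^2$ and $\ell<0.0006$. The function $\delta$ is convex in $s$ and negative at $0$ and $1$. Thus $\Lambda<0.0012$, while $G=-0.27+0.73s-s^2/2<-0.003$.

(iii) Since $\gamma=\int_0^1ze^{-\tau z}\,dz$, it is convex and decreasing in $\tau$, and it lies in $[1-2/e,1/2]$. Differentiation gives $\dot\gamma=2\gamma-e^{-\tau}\geq0$ and $\dot a=2\dot\gamma(s-\tau)$. Substituting,
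\[
G=-2\gamma(s-\tau)^2.
\]
As $t\to\infty$, $a(t,s)$ tends to $1+s$. So the sign of $\dot a$ shows that $a_0\geq1$, that $1+2/e\leq a(t,1)\leq2$, and that $a(t,1/2)\leq\max\{4/e,3/2\}=3/2$. For $s\geq1/2$ the last bound gives $A\leq s$, so $A-\gamma s\leq\kappa A$. For $s<1/2$ it gives $A-\gamma s\leq\kappa/2\leq\kappa^2$. This proves \eqref{eq:s1}. It remains to show $s\Lambda\leq2\gamma(s-\tau)^2$.

We first bound $\ell$. We have
\begin{equation}\label{eq:a0}
\tau^2e^\tau\big(a_0+(2+\tau)\gamma-2\big)=(1-\tau)\big((2-\tau)e^\tau-2-\tau\big)\leq0,
\end{equation}
and so $A-\kappa\leq\gamma(2s-1-\tau)\leq\gamma(s-\tau)$. If $A>\kappa$, then $(\sqrt A+\sqrt\kappa)^2\geq A+3\kappa\geq s(2\gamma+3\kappa)\geq5s/2$. Hence
\begin{equation}\label{eq:ell}
2s\ell\leq0.8\,\gamma(s-\tau)^2.
\end{equation}

To bound $\delta$ we use three estimates:
\begin{equation}\label{eq:est}
\xi_0\leq0.4\gamma-0.028,\qquad\gamma\geq0.424-0.16\tau,\qquad1/\gamma\geq2+1.25\tau+0.52\tau^2.
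\end{equation}
The first holds at $\gamma=1/4$ and $\gamma=1/2$, and $\xi_0$ is convex because its power series in $\gamma$ has nonnegative coefficients. The second follows from the tangent to $\gamma$ at $\tau=1$. For the third, note that $\gamma e^\tau=\sum_{m\geq0}\tau^m/(m+2)!$. The series of $e^\tau-(2+1.25\tau+0.52\tau^2)\gamma e^\tau$ begins with $\tau(\frac1{24}-\frac{31}{600}\tau+\frac9{800}\tau^2)$, which is nonnegative on $[0,1]$, and all later coefficients are positive.

Regard $\delta$ as a function of $s$. By \eqref{eq:a0}, $a(t,\tau)\leq2-\gamma<1.736$ and $a(t,1)\leq2-\gamma\tau$. With \eqref{eq:est} this gives
\begin{align*}
-\delta(\tau)/\gamma&\geq\min\{1.028/\gamma-0.4,\ 1/\gamma-1+\tau\}-3.472\tau\\
&\geq\min\{1.656-2.187\tau+0.534\tau^2,\ 1-1.222\tau+0.52\tau^2\},\\
2.6(1-\tau)-\delta(1)/\gamma&\geq1.028/\gamma-1.8-2.6\tau+2\gamma\tau\geq0.256-0.467\tau+0.214\tau^2.
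\end{align*}
The three quadratics decrease on $[0,1]$ and are positive at $1$. So $\delta(\tau)\leq0$ and $\delta(1)\leq2.6\gamma(1-\tau)$. Moreover $\delta(0)<0$, and $\delta(s)-4\gamma^2s^2$ is convex. Hence $\delta\leq0$ on $[0,\tau]$, and for $s>\tau$,
\[
\delta\leq\gamma(s-\tau)\big(2.6-4\gamma(1-s)\big)\leq\gamma(s-\tau)\min\{2.6,\ 1.13+2A\}.
\]
The last step uses $2\gamma(1-s)=a(t,1)-a\geq2/e-A$.

If $A\leq1/2$, then $\sigma\leq1/2$, so $a\sigma+\xi_0<1$ and $a\sigma+(1-s)\gamma\leq\sigma+\gamma\leq1$. In this case $\delta\leq0$. If $A>1/2$, then $\min\{2.6,1.13+2A\}^2\leq9.6A$: use the first term for $A\geq0.705$, and check the second at the endpoints of $[0.5,0.705]$. In all cases
\[
\frac{s(\delta^+)^2}{4A\sigma}=\frac{(\delta^+)^2}{8\gamma A}\leq1.2\,\gamma(s-\tau)^2.
\]
Adding \eqref{eq:ell} finishes the proof.
\end{proof}

\subsection{The First Phase}\label{sec:first}

Fix a schedule from Lemma~\ref{lem:schedules} and let $\beta=a(0,1)$. For general discounts, set $\alpha=1+2/(1-\sup_t\gamma(t))$ and $D_{iq}=c_{iq}$. If all discounts equal $r$, set $\alpha=3$ and $D_{iq}=(c_{iq}-2r)^+$ instead.

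Time advances in steps of length $h=1/(Nn)$ until it reaches $2\ln(1/\epsilon)$. At each step, every $q$ with $y_q>0$ is a \emph{fractional source} of mass $m_q=y_q$. Every open facility is a separate source of mass $m_q=1$. For each $i$ with $y_i>0$, choose $\bar R_i\geq0$ and weights $w_{qi}\in[0,1]$ such that $\sum_qm_qw_{qi}=1$ and
\begin{equation}\label{eq:taper}
w_{qi}>0\ \Rightarrow\ D_{iq}\leq\bar R_i(1-\gamma w_{qi}),\qquad
w_{qi}<1\ \Rightarrow\ D_{iq}\geq\bar R_i(1-\gamma w_{qi}).
\end{equation}
If $\gamma=0$, or if the sources with $D_{iq}=0$ have mass at least $1$, the nearest unit of mass will do. Otherwise take $w_{qi}=\min\{1,(1-D_{iq}/\bar R_i)^+/\gamma\}$, where a suitable $\bar R_i$ exists by continuity.

Let $\lambda_q=N/\max\{N,\sum_iy_iw_{qi}\}$. The move of source $q$ has rate $m_q/\lambda_q$. It opens $q$ if $q$ is fractional, and it multiplies every $y_i$ by $1-\lambda_qw_{qi}$. This family is balanced: count the opening as $\lambda_q$ in $\hat\mu$, so that openings and removals both have total rate $y(\calF)$. The rates sum to $O(n)$. Each step performs at most one move, and the probability of a move is $h$ times its adjusted rate.

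\begin{lemma}\label{lem:first}
For each client $j$ there is, at the end of the first phase, a random set $T$ with $y(T)\leq1$ such that
\[
\E\big[(1-y(T))\,g_j(S)\big]\leq(1+O(\epsilon))\,\mathrm{LP}_j,\qquad
\E\Big[\sum_{i\in T}y_if_{ij}\Big]\leq\epsilon\,\mathrm{LP}_j.
\]
\end{lemma}
\begin{proof}
Write $f_i=f_{ij}$. Start with $T=\{i:x_{ij}>0\}$ and define
\[
s=y(T),\qquad V=\sum_{i\in T}y_if_i,\qquad b=g_j(S),\qquad\Phi=a(t,s)\,V+(1-s)\,b.
\]
Initially $\Phi\leq\mathrm{LP}_j$, and always $V\leq\Phi$. The set $T$ only shrinks, and a facility leaves it when its mass becomes zero. Below, $i$ ranges over $T$, and $q\in T$ refers to fractional sources.

We first remove the discount from \eqref{eq:taper}. Put $z_{qi}=1-w_{qi}$. Put $R_i=(\bar R_i-2r_j/\kappa)^+$ for general discounts and $R_i=\bar R_i$ for uniform ones. We claim that
\begin{equation}\label{eq:shift}
\begin{aligned}
w_{qi}>0\ &\Rightarrow\ g_j(q)\leq f_i+R_i(1-\gamma w_{qi}),\\
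q\in T,\ z_{qi}>0\ &\Rightarrow\ R_i(\kappa+\gamma z_{qi})\leq f_i+f_q.
\end{aligned}
\end{equation}
The triangle inequality gives $g_j(q)\leq f_i+(c_{iq}-(\alpha-1)r_j)^+$ and $(c_{iq}-2r_j)^+\leq f_i+f_q$. This settles the uniform case. For the general case, note also that $\alpha-1\geq2/\kappa$, and that every $\vartheta\in[\kappa,1]$ satisfies
\[
(\bar R_i\vartheta-2r_j/\kappa)^+\leq R_i\vartheta\leq(\bar R_i\vartheta-2r_j)^+.
\]

Fix $t$. We bound the rate-weighted sum of the changes of $\Phi$. Let $b'\leq\min\{b,g_j(q)\}$ be the value of $b$ after the move of $q$.

\emph{Sources outside $T$.} Keep $T$. The move lowers $s$ by $s_1=\lambda_q\sum_iy_iw_{qi}$ and lowers $V$ by $V_1=\lambda_q\sum_iy_iw_{qi}f_i$. Symmetrizing the product and using $2ww'\leq w^2+w'^2$ gives $2s_1V_1\leq\lambda_q\sum_iy_iw_{qi}^2(sf_i+V)$. So the change of $\Phi$ is at most
\[
s_1b'-aV_1-2\gamma s_1V+2\gamma s_1V_1\leq\lambda_q\sum_iy_iw_{qi}\big(b'-af_i-2\gamma V+\gamma w_{qi}(sf_i+V)\big).
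\]
Let $\nu_i=\sum_{q\in T}y_qz_{qi}$, so that $\sum_{q\notin T}m_qw_{qi}=1-s+\nu_i$. Let $w_i$ be the average of $w_{qi}$ over $q\notin T$ with weights $m_qw_{qi}$, or $0$ if these weights vanish. By \eqref{eq:shift}, the corresponding average of $b'$ is at most both $b$ and $f_i+R_i(1-\gamma w_i)$. These sources therefore contribute at most
\begin{equation}\label{eq:outside}
\sum_iy_i\Big[(1-s)b+\nu_i\big(f_i+R_i(1-\gamma w_i)\big)+(1-s+\nu_i)\big(\gamma w_i(sf_i+V)-af_i-2\gamma V\big)\Big].
\end{equation}

\emph{Sources in $T$.} After the move, keep in $T$ only the facilities with $af_i<b'$. The coefficient $a$ does not increase, so the change of $\Phi$ is at most
\[
\Big[b'-\sum_iy_i(b'-af_i)^+-\Phi\Big]+\lambda_q\sum_iy_iw_{qi}(b'-af_i)^+.
\]
The bracket equals $(1-s)b'+\sum_iy_i\min\{b',af_i\}-\Phi\leq0$, so we may count it at rate $y_q$ rather than $y_q/\lambda_q$. The function $b'-\sum_iy_iz_{qi}(b'-af_i)^+$ is non-decreasing in $b'$, and $b'\leq f_q$. These sources therefore contribute at most
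\begin{equation}\label{eq:inside}
V-s\Phi-\sum_{i,q\in T}y_iy_qz_{qi}(f_q-af_i)^+.
\end{equation}

In the sum of \eqref{eq:outside} and \eqref{eq:inside}, the terms with $b$ cancel. If $V=0$, the sum is zero, because \eqref{eq:shift} gives $\nu_iR_i=0$. Otherwise apply Lemma~\ref{lem:compare} to the distribution $y/s$ on $T$, with $f_i$ and $R_i$ divided by $V/s$. By that lemma and \eqref{eq:s2}, the sum is
\[
V\big(1-a-(1-s)\sigma+s\,\E_i[P_i]\big)\leq V\big(1-a-\sigma+s(3-a)+s\Lambda\big)\leq-\dot aV.
\]

By \eqref{eq:shift}, $\nu_iR_i\leq sf_i+V$. So the nonnegative terms in our bounds on single moves have rate-weighted total $O(\Phi)$, and passing to adjusted rates adds $O(\Phi/N)$. Advancing $t$ after the step adds $(h\dot a+O(h^2))V$ if no move occurred, and $O(hV)$ otherwise. A move occurs with probability $O(1/N)$. Altogether, a step multiplies $\E[\Phi]$ by at most $1+O(h/N)$. The choice of $N$ now gives the first assertion. Each step multiplies every $\E[y_i]$ by at most $1-h/2$, which gives the second.
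\end{proof}

\subsection{The Second Phase}

The error in Lemma~\ref{lem:first} grows with time, so the first phase cannot run until $y$ vanishes. By now we can afford a constant-factor loss on $V$, but not on $(1-s)b$. The next lemma gives the required guarantee. Its potential has a drift negative enough to absorb the adjustment of the rates indefinitely.

\begin{lemma}\label{lem:second}
Starting from any $y=y^0$, balanced families of moves can reduce $y$ to zero in expected polynomial time so that, for every client $j$ and every $\rho\geq0$,
\[
\Pr[c_{jS}>3\rho]\leq(1+2\epsilon)\big(1-y^0(\{i:c_{ij}\leq\rho\})\big)^+.
\]
\end{lemma}
\begin{proof}
For each $j$ and each $\rho\in\{c_{ij}:i\in\calF\}$, form a \emph{ball} of radius $\rho$. It consists of the facilities within distance $\rho$ of $j$, cut down to mass $1$ if their mass is larger. We split facilities as needed. Fix a total order $\preceq$ of the balls by non-decreasing radius.

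A facility \emph{covers} a ball $U$ if it lies in a ball $U'\preceq U$ that intersects $U$. It is then within three times the radius of $U$ from the client of $U$. So it suffices to show that, with probability at least $1-(1+2\epsilon)(1-y^0(U))$, some opened facility covers $U$. Call $U$ \emph{heavy} if it is not yet covered and $y(U)\geq0.99$. A ball that stops being heavy never becomes heavy again.

\emph{The moves.} Represent each facility with $y_q>0$ by an interval of length $y_q$, and add a dummy interval of length $1$. Each $i$ with $y_i>0$ lists the balls containing it in order, but omits the non-heavy balls that come after its first heavy ball. It scans the intervals of the listed balls, using one fixed order of the points within each ball, and then scans the dummy interval. It stops when the set $I_i$ of points seen has measure $1$. Stopping positions are compared by ball and then by point, with the dummy interval last.

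For every uncovered ball $U\ni i$, the points of $I_i$ that do not cover $U$ have measure at most $1-y(U)$. Indeed, if $U$ is listed, then all points scanned up to the end of $U$ cover $U$. If $U$ is omitted, then $y(U)<0.99$, and all points scanned up to the end of an earlier heavy ball cover $U$.

Group the facilities by their first heavy ball, and put those without a heavy ball in singleton groups. Each group has mass at most $1$. For a point $\pi$, consider the set $\{i:\pi\in I_i\}$. If its mass is below $N$, it forms one part. Otherwise divide it into parts of mass in $[N,3N]$, keeping members of a group together. Each part gives a move of rate $d\pi$, which sets $y$ to zero on the part and opens the facility of $\pi$, unless $\pi$ is a dummy point. Sharing the opening equally among the parts in $\hat\mu$ shows that this family is balanced. There are polynomially many distinct moves. We draw one according to the adjusted rates, recompute the family, and repeat. Each step deletes any given facility with probability $\Omega(1/n)$.

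\emph{The potential.} Fix a ball $U$. Call a ball $U'$ \emph{far} if $y^0(U'\setminus U)>0.02$. A heavy far ball has $y(U'\setminus U)\geq0.01$. A heavy ball that is not far has $y(U\setminus U')\leq0.03$. Call a surviving $i\in U$ \emph{tied} if it lies in a heavy far ball, and \emph{free} otherwise. Let $s=y(U)$ and $d=1-s$, and let $\nu$ be the mass of the tied facilities. Set
\[
W=1+\epsilon s+\epsilon\nu,\qquad\Psi=dW\ \text{ while $U$ is uncovered},\qquad\Psi=0\ \text{ afterwards}.
\]
Initially $\Psi\leq(1+2\epsilon)(1-y^0(U))$. At the end, $\Psi$ is the indicator that $U$ is uncovered. We show that $\Psi$ is a supermartingale.

Suppose $U$ is uncovered. For tied $i$, let $U_i$ be the first heavy far ball containing $i$. An opening in $U_i$ covers all such balls, so $i$ stops being tied. For a point $\pi$ outside $U$, let $\nu_\pi$ be the mass of the tied $i$ with $\pi$ in $U_i$. Then $\int\nu_\pi\,d\pi\geq0.01\nu$.

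Moves at points of $U$ have total rate at least $s$, and each changes $\Psi$ by $-dW$. Any other move that covers $U$ changes $\Psi$ by $-dW\leq-\epsilon d\nu_\pi$. A move that does not cover $U$, and deletes mass $u$ from it, changes $\Psi$ by at most
\[
u(W-\epsilon d)-\epsilon u^2-\epsilon d\nu_\pi.
\]
Let $d_i\leq d$ be the measure of the points of $I_i$ that do not cover $U$. Over the non-covering moves, the rate-weighted sum of $u$ is $\sum_{i\in U}y_id_i$. Let $J$ be the corresponding sum of $u^2$. The rate-weighted change of $\Psi$ is then at most
\begin{equation}\label{eq:drift2}
-\epsilon d^2s-0.01\,\epsilon d\nu-(W-\epsilon d)\sum_{i\in U}y_i(d-d_i)-\epsilon J.
\end{equation}
We claim that this is at most $-\epsilon ds/400$. The claim is clear if $d>0.01$ or $\nu\geq1/4$.

Otherwise $U$ is heavy, and its free members have mass at least $0.74$. Let $U^*$ be the first heavy ball that contains a free member of $U$, and let $Z$ be the set of free members of $U$ in $U^*$. Then $Z$ lies in one group, and $y(Z)\geq0.71$ because $U^*$ is not far. For $i\in Z$, let $Z_i$ be the set of members of $Z$ that stop scanning no earlier than $i$. Let $Z'=\{i\in Z:y(Z_i)\geq1/3\}$. Then $y(Z\setminus Z')<1/3$, so $y(Z')>1/3$.

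Take $i\in Z'$ and a point $\pi\in I_i$ that does not cover $U$. Then $i$ met $\pi$ after scanning $U$, either in the dummy interval or in a heavy ball $U'$. Such a ball is not far, because $i$ is free. In the first case all of $Z_i$ has seen $\pi$, and in the second case all of $Z_i\cap U'$ has. These facilities are in the group of $i$. So the move at $\pi$ that deletes $i$ has $u\geq1/3-0.03>1/4$, and therefore $J\geq\frac14\sum_{i\in Z'}y_id_i$. As $W-\epsilon d\geq1$, the last two terms of \eqref{eq:drift2} total at most $-\frac\epsilon4d\,y(Z')\leq-\epsilon d/12$. This proves the claim.

The nonnegative terms $u(W-\epsilon d)$ have rate-weighted total at most $3ds$. Passing to adjusted rates thus adds $O(ds/N)$, which the claim absorbs when $C_0$ is large.
\end{proof}

\subsection{Analysis}

\begin{theorem}\label{thm:round}
If \ref{lp:q} is feasible, then in polynomial time and with high probability we can find at most $k$ facilities whose cost is at most $1+O(\epsilon)$ times its optimum.
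\end{theorem}
\begin{proof}
Run both phases. Fix $j$ and condition on the first phase, with $T,s,V,b$ as in the proof of Lemma~\ref{lem:first}. Apply Lemma~\ref{lem:second} with $\rho=r_j+z/3$. Since $\alpha\geq3$, the final set $S$ satisfies
\[
\E[g_j(S)]\leq(1+2\epsilon)\int_0^b\big(1-s+y(\{i\in T:f_{ij}>z/3\})\big)\,dz\leq(1+2\epsilon)\big((1-s)b+3V\big).
\]
By Lemma~\ref{lem:first}, the unconditional expectation is at most $(1+O(\epsilon))\,\mathrm{LP}_j$. By Lemma~\ref{lem:count}, conditioning on $|S|\leq k$ multiplies it by at most $1/(1-\epsilon)$. By Markov's inequality, a run meets both requirements with probability $\Omega(\epsilon)$. We repeat polynomially many times, aborting runs that take too long.
\end{proof}

\begin{remark*}
We have used exact real arithmetic for readability. It is enough to compute $\gamma$ and the probabilities to polynomially many bits, and to round $y$ down to this precision after each step. Rounding down never increases $M$, and the other errors can be made exponentially small in the input size. They are negligible in Section~\ref{sec:exact}, where the theorem is applied only when $\opt>0$.
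\end{remark*}

\section{$k$-Median with Discounts}\label{sec:exact}

In this section, we compare with an optimal solution $O$ that may use the whole budget. If $\opt=0$, we use the greedy method of Plesn\'ik~\cite{plesnik}. Scan the clients by non-decreasing $r_j$. Whenever $j$ has no open facility within $3r_j$, open one within $r_j$. The clients that cause openings are served by distinct members of $O$, so this opens at most $k$ facilities and has cost zero.

Assume from now on that $\opt>0$. By trying powers of two, we may assume that we know $\est\in[\opt,2\opt]$. Let $\theta=\epsilon^2\est/K$. Call a nonempty set $Q$ \emph{good} if \ref{lp:q} has a solution of value at most $\beta\opt+O(\epsilon)\est$. By Theorem~\ref{thm:round}, it suffices to find either a good set or a cheap solution.

\subsection{Domination and Bundles}

Equip $\Omega=\{(j,\rho):j\in\calC,\ \rho\geq r_j\}$ with the Lebesgue measure in $\rho$ for each $j$. A facility $i$ \emph{meets} $(j,\rho)$ if $c_{ij}\leq\rho$. The pairs met by no member of $O$ have measure exactly $\opt$. In the manner of Mettu and Plaxton~\cite{mp}, define a radius $\rho_i$ for each facility by requiring that
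\[
H_i=\{(j,\rho)\in\Omega:c_{ij}\leq\rho\leq\rho_i\}
\]
has measure $\theta$. Equivalently, $\sum_j(\rho_i-r_j-f_{ij})^+=\theta$. We say that $q$ \emph{dominates} $i$ if $c_{iq}\leq2\rho_i$. Every facility dominates itself. If $q$ dominates $i$, then for every client $j$,
\begin{equation}\label{eq:price}
g_j(q)\leq(c_{ij}+2\rho_i-3r_j)^+\leq p_{ij},\qquad\text{where }p_{ij}=2(\rho_i-r_j-f_{ij})^++3f_{ij}.
\end{equation}

Assign each client to a nearest member of $O$. The \emph{star cost} of $o\in O$ is the sum of $f_{oj}$ over its clients. Let $X_0$ be the set of members of $O$ with star cost above $\theta$, so that $|X_0|\leq K/\epsilon^2$.

\begin{lemma}\label{lem:bundles}
We can enumerate $n^{O(K/\epsilon^2)}$ candidates, one of which is either a good set, or a set $X$ together with a family of disjoint sets of facilities, called bundles, such that:
\begin{enumerate}
\item[(a)] $X_0\subseteq X\subseteq O$, and each member of $X$ forms a singleton bundle;
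\item[(b)] each bundle contains exactly one member of $O$, and each member of $O$ lies in a bundle;
\item[(c)] any two members of a bundle dominate each other.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a maximal family of disjoint pairs in $O\setminus X_0$ such that the two members of each pair have a common dominator in $\calF$.

Suppose there are at least $K$ pairs. Let $Q$ contain one common dominator for each of $K$ pairs, and remove these $2K$ facilities from $O$. By \eqref{eq:price}, $Q$ serves the clients of each removed facility at total cost at most $5\theta$. So \ref{lp:q} has a solution of value at most $\beta\opt+10K\theta$, and $Q$ is good. We enumerate all sets of at most $K$ facilities.

Otherwise, let $X_1$ be the union of $X_0$ and the pairs. By maximality, every facility dominates at most one member of $O\setminus X_1$. Let $X$ consist of the members of $O$ dominated by some member of $X_1$. Then $X_1\subseteq X$ and $|X|\leq2|X_1|=O(K/\epsilon^2)$. No member of $X$ dominates a member of $O\setminus X$. For $X_1$ this holds by definition, and a member of $X\setminus X_1$ already dominates one member of $O\setminus X_1$, namely itself.

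Guess $X$ and start with its singleton bundles. We choose \emph{pivots} one at a time. A facility is \emph{available} if no pivot and no member of a bundle dominates it. We maintain that each bundle contains exactly one member of $O$, and that all other members of $O$ are available.

While some facility is available, let the next pivot $i$ be an available facility with the smallest $\rho_i$. Let $B\ni i$ be the set of available facilities that meet more than half of $H_i$. Any two members of $B$ meet a common pair of $H_i$, so they are within distance $2\rho_i$. By the choice of $i$, they dominate each other.

Suppose $o\in O$ meets a pair of $H_i$. Then $c_{io}\leq2\rho_i$, so $o$ dominates $i$ and cannot lie in a bundle. Hence $o$ is available, $\rho_o\geq\rho_i$, and $i$ dominates $o$. There is therefore at most one such $o$. We distinguish two kinds of steps.
\begin{description}
\item[Regular: $B$ contains some $o\in O$.] Make $B$ a bundle. Each member of $B$ dominates $o$, and so dominates no other member of $O\setminus X$. The invariant is kept.
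\item[Exceptional: $B\cap O=\emptyset$.] If $i$ dominates a member $o$ of $O$ outside the bundles, make $\{o\}$ a bundle. Neither $i$ nor $o$ then dominates another member of $O\setminus X$. If there is no such $o$, create no bundle. The invariant is again kept.
\end{description}
In an exceptional step, at least half of $H_i$ is met by no member of $O$. The sets $H_i$ of distinct pivots are disjoint, since otherwise the earlier pivot would dominate the later one. So there are at most $2\opt/\theta\leq2K/\epsilon^2$ exceptional steps. We guess these steps and their singletons, and the rest of the construction does not need $O$. When no facility is available, (a)--(c) hold.
\end{proof}

\subsection{The Strengthened Relaxation}

Fix $X$ and bundles as in Lemma~\ref{lem:bundles}. Discard the facilities outside the bundles, and let $B(i)$ be the bundle of $i$. We solve the following relaxation, which bounds star costs as in~\cite{deng,kls}.
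\begin{align*}
\min\quad&\sum_{i,j}x_{ij}f_{ij}\\
\text{s.t.}\quad&\sum_ix_{ij}=1\quad\forall j,\qquad0\leq x_{ij}\leq y_i\quad\forall i,j,\\
&y(B)=1\quad\text{for every bundle }B,\qquad\sum_jx_{ij}f_{ij}\leq\theta y_i\quad\forall i\notin X.
\end{align*}
Let $(x,y)$ be optimal, and put $V_j=\sum_ix_{ij}f_{ij}$ and $x_j(B)=\sum_{i\in B}x_{ij}$. Since $O$ is feasible, $\sum_jV_j\leq\opt$. The last constraint gives
\begin{equation}\label{eq:star}
\sum_jx_{ij}p_{ij}\leq5\theta y_i\qquad\forall i\notin X.
\end{equation}
Write $i'\to i$ if $i\notin X$, $i'\notin B(i)$, and $i'$ dominates $i$. Define the \emph{surplus} $\omega$ by
\[
\omega_i=\min\{1,\ y(\{i':i'\to i\})\},\qquad\omega=\sum_iy_i\omega_i.
\]
For every client $j$, facility $i$, $q\in B(i)$ and $i'\notin B(i)$, we have
\begin{equation}\label{eq:backup}
g_j(q)\leq2f_{ij}+f_{i'j}+p_{ij}\,\mathbf 1[i'\to i].
\end{equation}
Indeed, if $i\in X$ then $q=i$, and if $i'\to i$ then \eqref{eq:price} applies. In the remaining case $c_{iq}\leq2\rho_i<c_{ii'}$, so $c_{jq}\leq2c_{ij}+c_{i'j}$.

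\subsection{Analysis}

A small surplus allows us to round the bundles independently, and a large surplus yields a good set.

\begin{lemma}\label{lem:small}
Open one facility in each bundle, independently and with probabilities $y$. This opens at most $k$ facilities, and the expected cost is at most $(1+2/e)\opt+10\theta\omega$.
\end{lemma}
\begin{proof}
There are $|O|\leq k$ bundles. By \eqref{eq:star}, it suffices to show that every client $j$ satisfies
\[
\E[g_j(S)]\leq(1+2/e)V_j+2E_j,\qquad\text{where }E_j=\sum_ix_{ij}\omega_ip_{ij}.
\]
Mark each opened facility $i$ with probability $x_{ij}/y_i$. Each bundle $B$ then independently has a marked facility with probability $x_j(B)$. Nothing is marked with probability $P=\prod_B(1-x_j(B))\leq1/e$.

Consider a division of the bundles into two sides, with $x_j$-masses $m\in(0,1)$ and $1-m$, that contribute $V'$ and $V''$ to $V_j$. Average \eqref{eq:backup} over $i$ in the first side and $i'$ in the second, in proportion to $x_{ij}x_{i'j}$. This shows that every outcome satisfies
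\begin{equation}\label{eq:sides}
g_j(S)\leq\frac{2V'}{m}+\frac{V''}{1-m}+\frac{E_j}{m(1-m)}.
\end{equation}

Suppose first that $x_j(B)\leq2/3$ for all $B$. Then there is a division with $m\in[1/3,2/3]$. Name the sides so that $V'/m\leq V''/(1-m)$. The right side of \eqref{eq:sides} is then at most $3V_j+\frac92E_j$, and we use this bound when nothing is marked. Otherwise, as in~\cite{chudak}, we use the first marked bundle in non-decreasing order of the $x_j$-weighted average of $f_{ij}$. The probability that no earlier bundle is marked is non-increasing in this order. So Chebyshev's sum inequality bounds this contribution by $(1-P)V_j$. The total is at most $(1+2P)V_j+\frac92PE_j$, as required.

Suppose next that some bundle has $m=x_j(B)>2/3$. If $m=1$, the expected cost is at most $V_j$. Otherwise let $B$ alone be the first side. Use its marked facility if there is one, then any other marked facility, and then \eqref{eq:sides}. Since $P\leq(1-m)e^{m-1}$,
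\[
\E[g_j(S)]\leq\Big(1+\frac{2(1-m)e^{m-1}}{m}\Big)V'+\big(1-m+e^{m-1}\big)V''+\frac32E_j.
\]
For $m\geq2/3$ we have $(1-m)e^m\leq m$, so the first coefficient is at most $1+2/e$. The second is at most $4/3$.
\end{proof}

\begin{lemma}\label{lem:large}
If $\omega>K/\epsilon$, then a good set can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $\phi_q=\sum_jx_j(B(q))\,g_j(q)$ for $q\notin X$, and $\phi_q=0$ for $q\in X$. Putting $q$ into $Q$ and deleting $B(q)$ from $(x,y)$ raises the objective of \ref{lp:q} by at most $\phi_q$. It leaves $|Q|+y(\calF)$ unchanged. By \eqref{eq:price} and \eqref{eq:star}, $\phi_q\leq5\theta$.

We also need a bound on the average. Fix $j$ and $i\notin X$. The amounts $y_q-x_{qj}$ for $q\in B(i)$ have the same total as the amounts $x_{i'j}$ for $i'\notin B(i)$. Match them and apply \eqref{eq:backup}, and use $g_j(q)\leq f_{qj}$ on the remaining amounts $x_{qj}$. This gives $\sum_{q\in B(i)}y_qg_j(q)\leq V_j+2f_{ij}+\omega_ip_{ij}$. Multiplying by $x_{ij}$ and summing,
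\[
\sum_qy_q\phi_q\leq3\opt+5\theta\omega\leq\lambda\omega/6,\qquad\text{where }\lambda=48\epsilon\,\est/K.
\]

Select each bundle independently with probability $1/2$, and draw one facility from each selected bundle according to $y$. Let $Q'$ be the set drawn. Call $i\notin X$ \emph{removable} if $B(i)$ is not selected and some member of $Q'$ dominates $i$. This has probability at least $\frac12(1-e^{-\omega_i/2})\geq\omega_i/6$. So, for $\epsilon\leq1/12$, the removable mass $Z$ satisfies
\[
\E\Big[\lambda Z-\sum_{q\in Q'}\phi_q\Big]\geq\frac{\lambda\omega}{6}-\frac{\lambda\omega}{12}\geq\lambda K.
\]
The method of conditional expectations finds an outcome with at least this value.

Assign each removable facility to one dominator in $Q'$, and let $Z_q$ be the mass assigned to $q$. The facilities $q\in Q'$ with $\phi_q\leq\lambda Z_q$ have total assigned mass at least $K$. Add them to $Q$ one by one until the assigned mass reaches $K$. Then $\sum_{q\in Q}\phi_q\leq\lambda K+5\theta$.

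Delete the bundles of $Q$ from $(x,y)$. Also delete exactly $K$ units of the mass assigned to $Q$, scaling each $x_{ij}$ in proportion to $y_i$. By \eqref{eq:price} and \eqref{eq:star}, this second deletion raises the objective by at most $5\theta K$. Now $|Q|+y(\calF)\leq k-K$, and the objective of \ref{lp:q} is at most
\[
\beta\opt+\lambda K+5\theta(K+1)=\beta\opt+O(\epsilon)\est.
\]
Thus $Q$ is good.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. There is a randomized polynomial-time algorithm for \kmd{} that opens at most $k$ facilities and, with high probability, is a bi-criteria $(\alpha,\beta+\epsilon)$-approximation, for each of the following pairs $(\alpha,\beta)$:
\[
\Big(5,\ 1+\frac2e\Big),\qquad\Big(\frac{11}{3},\ 1.77\Big),\qquad\Big(\alpha,\ 1+\frac{2}{\alpha-1}\Big)\ \text{ for }3\leq\alpha\leq3.5.
\]
For \unikmd, the same holds with $(\alpha,\beta)=(3,\,1+2/e)$.
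\end{theorem}
\begin{proof}
The three displayed choices come from schedules (iii), (ii) and (i) of Lemma~\ref{lem:schedules}, through $\beta=a(0,1)$ and $\alpha=1+2/(1-\sup_t\gamma)$. For uniform discounts we use schedule (iii) with $\alpha=3$.

Run the greedy method for $\opt=0$. Then try every value of $\est$ and every candidate of Lemma~\ref{lem:bundles}. For a candidate set $Q$, apply Theorem~\ref{thm:round}. For a candidate family of bundles, solve the strengthened relaxation. If $\omega\leq K/\epsilon$, repeat the rounding of Lemma~\ref{lem:small} polynomially many times; here $10\theta\omega\leq10\epsilon\,\est$. Otherwise apply Theorem~\ref{thm:round} to the set given by Lemma~\ref{lem:large}. Skip any candidate for which a step fails, and return the cheapest solution found that has at most $k$ facilities, or any single facility if none was found.

For the correct guesses, each branch has cost at most $(\beta+O(\epsilon))\opt$ with high probability, since $\beta\geq1+2/e$. Rescaling $\epsilon$ proves the theorem. The running time is $n^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size.
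\end{proof}

\begin{remark*}
For small $\epsilon$, every pair in Theorem~\ref{thm:main} improves both factors of every pair obtained for \kmd{} in~\cite{deng}, although that algorithm is deterministic and faster. Non-uniform discounts cost more than $\alpha=3$ only in \eqref{eq:shift}, where a single taper must suit all clients of a facility. Whether \kmd{} admits a bi-criteria $(3,1+2/e+\epsilon)$-approximation remains open.
\end{remark*}

\end{document}
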